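# Axiomatic Characterization of Maximum Diversification Return Portfolio via Aggregation and Duplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum diversification return portfolio (MDRP) is defined by an objective function. We ask whether it can be recognized from its behavior alone. We consider continuous rules that assign a fully invested portfolio to every positive definite covariance matrix of every size, and we impose two axioms. A portfolio chosen for each of two periods is also chosen for the combined period, and replacing assets by nearly identical copies leaves their total weights nearly unchanged. We prove that a continuously differentiable rule satisfies both axioms if and only if it is a fixed affine combination of the minimum variance portfolio and MDRP. A long-only rule satisfies them if and only if it solves the corresponding quadratic program over the long-only portfolios. In these two classes, independence of the reporting currency singles out MDRP and the long-only MDRP, respectively. When expected returns are a further input, the axioms permit only one additional linear term, so that mean-variance optimization is derived as well. We also show that no continuous rule satisfying both axioms gives every asset a positive weight in every market.

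**Key words.** maximum diversification return, axiomatic characterization, duplication invariance, hybrid portfolio, long-only portfolio, Euclidean distance matrix

**MSC codes.** 91G10, 90C20, 91B14

## 1. Introduction.

The diversification return (DR) of Booth and Fama [3] is the excess growth rate of stochastic portfolio theory [11]. Its maximization was studied as an investment strategy in [14]. Qi [15] wrote DR as a Rao's quadratic entropy and identified MDRP with the center of a sphere through the embedded assets. He compared it with several relatives, including its long-only version (ℓMDRP), the Perron–Frobenius (PF) portfolio, and the hybrids of MDRP with the minimum variance portfolio (MVP). In his experiments the MVP-MDRP hybrids had the highest DR at each level of risk, and Ding and Qi [8] later proved this.

These results are addressed to an investor who has already accepted DR as a goal. We ask what distinguishes the same portfolios for an investor who has no objective function and only wants to choose consistently. It turns out that, for smooth rules and for long-only rules, two consistency requirements leave only the MVP-MDRP hybrid family.

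### 1.1. Portfolio rules and two axioms.

Let $V\succ0$ be the covariance matrix of the logarithmic returns of $n$ assets, and let $\eta:=\operatorname{diag}(V)$. A *portfolio* is a vector $\mathbf w\in\Re^n$ with $\mathbf 1^\top\mathbf w=1$. Its diversification return is

$$
\mathrm{DR}(\mathbf w)=\tfrac12\big(\eta^\top\mathbf w-\mathbf w^\top V\mathbf w\big)=\tfrac12\mathbf w^\top D_V\mathbf w,\qquad D_V:=\tfrac12(\eta\mathbf 1^\top+\mathbf 1\eta^\top)-V. \tag{1.1}
$$

The MDRP $\mathbf w^*$ maximizes DR over all portfolios, and the ℓMDRP $\mathbf w_L^*$ maximizes it over those with $\mathbf w\ge0$.

We also let the investor use a fixed number $d\ge0$ of asset characteristics that add up over time, such as expected logarithmic returns. They form a matrix $M\in\Re^{n\times d}$. The setting of [15] is $d=0$, where $M$ is absent. We call $(V,M)$ a *market*. A *rule* $f$ assigns a portfolio $f(V,M)$ to every market of every size, and is continuous for each size. It is *long-only* if $f\ge0$, and *smooth* if it is continuously differentiable for each size.

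If two periods have uncorrelated returns, the market of the combined period is the sum of their markets. This suggests the first axiom.

**(A) Aggregation.** If $f(V_1,M_1)=f(V_2,M_2)=\mathbf w$, then $f(V_1+V_2,M_1+M_2)=\mathbf w$.

Next, an asset should not attract more capital merely because it is offered through several tracking funds. A *grouping* is an $N\times n$ zero-one matrix $\Pi$ with exactly one 1 in each row and at least one in each column. It divides $N$ assets into $n$ groups, and $\Pi^\top\mathbf w$ lists the total weights of the groups. If each member of group $i$ tracks asset $i$ with an independent error of variance $\varepsilon$, the covariance matrix is $\Pi V\Pi^\top+\varepsilon I$.

**(D) Duplication.** For every market and every grouping,

$$
\lim_{\varepsilon\downarrow0}\ \Pi^\top f(\Pi V\Pi^\top+\varepsilon I,\ \Pi M)=f(V,M).
$$

### 1.2. Hybrid portfolios and main results.

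For $\theta\in\Re$ and $\tau\in\Re^d$, let

$$
\varphi(\mathbf w):=(\theta\eta+M\tau)^\top\mathbf w-\mathbf w^\top V\mathbf w. \tag{1.2}
$$

Let $g(V,M)$ be its maximizer over all portfolios, and $g_L(V,M)$ its maximizer over the long-only portfolios. The first maximizer is affine in $(\theta,\tau)$. For $d=0$ it is therefore the hybrid of [15, sect. 5.1]:

$$
g(V)=(1-\theta)\mathbf w_{\rm mvp}+\theta\,\mathbf w^*. \tag{1.3}
$$

It is easy to check that $g$ and $g_L$ satisfy (A) and (D). We prove the converse statements. Every rule $f$ satisfying (A) and (D) determines one pair $(\theta,\tau)$, the same for all markets of all sizes, for which the following hold.

(i) The portfolio $f(V,M)$ has only positive weights if and only if $g(V,M)$ does, and then the two are equal (Theorem 3.5).

(ii) If $f$ is long-only, then $f=g_L$ (Theorem 3.6).

(iii) If $f$ is smooth, then $f=g$ (Theorem 3.9).

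(iv) If $f$ does not depend on the currency in which returns are measured, then $\theta=1$. For $d=0$, statements (ii) and (iii) then characterize ℓMDRP and MDRP (Corollary 4.1).

The axioms mention neither a preference relation nor an optimization problem. In (ii) and (iii), both the existence of an objective and its quadratic form are conclusions. Some hypothesis like those in (ii) and (iii) is needed, because a cap on gross exposure [10] preserves both axioms.

The axioms have a history. Duplication invariance was proposed for portfolios by Choueifaty, Froidure, and Reynier [7], and it parallels independence of clones in voting [17]. Our version is a weak form of the class continuity discussed for weights on metric spaces in [2]. Axiom (A) is the analogue of the consistency axiom of Smith [16] and Young [18].

The closest theorem we know is that of Brandl, Brandt, and Seedig [4], who characterize maximal lotteries by population consistency and composition consistency. We owe to them the idea of combining the two kinds of axiom, and the tactic of ruling out a level set of full dimension. Their inputs are preference profiles and their solution is the equilibrium of a zero-sum game, so their theorem does not apply here. Our reduction of rational weights to equal weights by splitting is the device behind Chentsov's theorem [6].

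In finance, the axiomatic results in [5, 12, 13] concern numerical measures of diversification, including the excess growth rate, rather than the choice of a portfolio. Armstrong [1] derives fund theorems from invariance under linear isomorphisms of the market. MDRP lacks this invariance because $\eta$ depends on which assets are listed. To our knowledge, the rules satisfying (A) and (D) have not been investigated before.

### 1.3. Organization.

Section 2 extends a rule from assets to sectors. Section 3 proves the three characterizations. Section 4 applies them to currency invariance and portfolio concentration. Section 5 gives examples, which show in particular that the hypotheses are needed. Section 6 concludes.

*Notation.* Vector inequalities are componentwise, and a portfolio is *positive* if $\mathbf w>0$. The vectors $\mathbf 1$ and $\mathbf e_i$ are the vector of ones and the $i$th unit vector. As in [15], $J_{\mathbf u}:=I-\mathbf u\mathbf 1^\top$. Topological notions for portfolios refer to the hyperplane $\mathbf 1^\top\mathbf w=1$. A prime denotes a derivative.

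## 2. Sector markets.

We begin with the elementary facts.

**Lemma 2.1.**

(i) *For $1\le\lambda\le\infty$, the maximizer of (1.2) over the portfolios with $\|\mathbf w\|_1\le\lambda$ is a rule satisfying* (A) *and* (D). *In particular, this holds for $g_L$ ($\lambda=1$) and for $g$ ($\lambda=\infty$).*

(ii) *A rule satisfying* (A) *and* (D) *commutes with permutations of the assets. Each of its level sets is closed under positive linear combinations.*

*Proof.* (i) The objective is strongly concave and the feasible set is closed and convex. Hence the maximizer is unique and depends continuously on the coefficients. Since $\varphi$ is linear in $(V,M)$, (A) holds.

For the market in (D), uniqueness forces equal weights within each group. If the group sizes are $a_i$, the vector $\mathbf v$ of group totals thus maximizes $\varphi(\mathbf v)-\varepsilon\sum_i v_i^2/a_i$ over the portfolios with $\|\mathbf v\|_1\le\lambda$. Letting $\varepsilon\downarrow0$ gives (D).

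(ii) The first claim is (D) for a permutation matrix, together with continuity. By (A), $f(tV,tM)=f(V,M)$ for positive integers $t$. This extends to positive rational $t$, and by continuity to all $t>0$. Another use of (A) gives the second claim. ■

For the rest of this section and in section 3, $f$ is a rule satisfying (A) and (D).

We will treat a symmetric group of assets as one *sector*. A sector has two relevant variances, that of its equally weighted index and that of a single member. Accordingly, let $\mathcal X_n$ be the vector space of pairs $\xi=(V,H)$, where $V$ is symmetric of order $n$ and $H=[\mathbf h,M]\in\Re^{n\times(1+d)}$. The *sector markets* form the open convex cone

$$
\mathcal C_n:=\{(V,[\mathbf h,M]):\ V\succ0,\ \mathbf h>\operatorname{diag}(V)\}.
$$

Let $\Pi$ be a grouping with sizes $a_i\ge2$. For $\xi\in\mathcal C_n$, define the market

$$
\xi^\Pi:=(\Pi V\Pi^\top+R,\ \Pi M),\qquad R:=\bigoplus_{i=1}^n\frac{a_i(h_i-V_{ii})}{a_i-1}\Big(I-\frac1{a_i}\mathbf 1\mathbf 1^\top\Big), \tag{2.1}
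$$

where the blocks of $R$ correspond to the groups. Its covariance matrix is positive definite and has diagonal $\Pi\mathbf h$.

Let $A:=(\Pi^\top\Pi)^{-1}\Pi^\top$ be the matrix that averages over the groups. The *compression* of a market $(U,Z)$ with $N$ assets is

$$
\big(AUA^\top,\ A[\operatorname{diag}(U),Z]\big).
$$

The compression of $\xi^\Pi$ is $\xi$. Conversely, suppose that a market is invariant under all permutations within groups. Its off-diagonal covariance blocks are constant, and its diagonal blocks are combinations of $I$ and $\mathbf 1\mathbf 1^\top$. Hence it equals $\xi^\Pi$, where $\xi\in\mathcal C_n$ is its compression.

Define $F^\Pi(\xi):=\Pi^\top f(\xi^\Pi)$.

**Lemma 2.2.**

(i) *If $f(U,Z)$ is constant on each group of $\Pi$, then the compression $\xi$ of $(U,Z)$ lies in $\mathcal C_n$, and $F^\Pi(\xi)=\Pi^\top f(U,Z)$.*

(ii) *The map $F:=F^\Pi$ does not depend on $\Pi$.*

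(iii) *For every market,*

$$
f(V,M)=\lim_{\varepsilon\downarrow0}F\big(V+\tfrac\varepsilon2I,\ [\eta+\varepsilon\mathbf 1,M]\big). \tag{2.2}
$$

*Proof.* (i) Permuting the assets within groups changes neither the portfolio nor the compression. By Lemma 2.1(ii), the average of all these permuted markets has the same portfolio. This average is $\xi^\Pi$.

(ii) By Lemma 2.1(ii), $F^\Pi$ depends only on the sizes, so we may write it as $F^{(a_i)}$. Let $c_i\ge2$ be other sizes. In $\xi^\Pi$, replace each asset of group $i$ by $c_i$ copies and add $\varepsilon I$, as in (D).

The symmetries of the new market act transitively on each enlarged group, so its portfolio is constant on these groups. By (i), their total weights are

$$
F^{(a_ic_i)}\big(V+\varepsilon\operatorname{Diag}(1/(a_ic_i)),\ [\mathbf h+\varepsilon\mathbf 1,M]\big).
$$

As $\varepsilon\downarrow0$, this vector tends to $F^{(a_ic_i)}(\xi)$ by continuity, and to $F^{(a_i)}(\xi)$ by (D). Exchanging the two lists of sizes gives $F^{(a_i)}=F^{(a_ic_i)}=F^{(c_i)}$.

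(iii) Apply (i) to the market in (D), with all sizes equal to 2. ■

The map $F$ is continuous, and it is long-only or smooth if $f$ is. Since $\xi\mapsto\xi^\Pi$ is linear and $f(\xi^\Pi)=A^\top F(\xi)$, the level sets of $F$ are closed under positive linear combinations. So is the closure $\mathcal K(\mathbf u)$ of $F^{-1}(\mathbf u)$ in $\mathcal X_n$. By continuity, $\mathcal K(\mathbf u)\cap\mathcal C_n=F^{-1}(\mathbf u)$.

The freedom to choose the sizes is our main tool. When the sector weights are rational, we can make all individual weights equal in absolute value and then regroup the assets. For an $m\times n$ matrix $K$, write

$$
K\cdot(V,H):=(KVK^\top,KH).
$$

Suppose that $K\ge0$ entrywise, $K\mathbf 1=\mathbf 1$, and $(V,H)\in\mathcal C_n$. Convexity of the variance gives

$$
\operatorname{diag}(KVK^\top)\le K\operatorname{diag}(V)<K\mathbf h. \tag{2.3}
$$

**Lemma 2.3.** *Let $\mathbf w\in\Re^n$ and $\mathbf u\in\Re^m$ be rational portfolios without zero entries. Let $K\ge0$ be a rational matrix such that*

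$$
K\mathbf 1=\mathbf 1,\qquad K^\top\mathbf u=\mathbf w,\qquad K_{ji}=0\ \text{ whenever }u_jw_i<0.
$$

*If $F(\xi)=\mathbf w$, then $K\cdot\xi\in\mathcal K(\mathbf u)$. If moreover $K$ has rank $m$, then $F(K\cdot\xi)=\mathbf u$.*

*Proof.* The sign condition gives $\sum_j|u_j|K_{ji}=|w_i|$. Take a large integer $N$ for which all the numbers $N|u_j|K_{ji}$ are integers. Form $\xi^\Pi$ with sizes $N|w_i|$. Every asset in group $i$ then has weight $\operatorname{sign}(w_i)/N$.

Now form $m$ new groups, putting $N|u_j|K_{ji}$ assets of the old group $i$ into the new group $j$. The weights are constant on the new group $j$ and add up to $u_j$. The new averaging matrix $\widetilde A$ satisfies $\widetilde A\Pi=K$. Lemma 2.2 therefore gives

$$
F\big(KVK^\top+\widetilde AR\widetilde A^\top,\ KH\big)=\mathbf u.
$$

Here $\|R\|\le2\max_i(h_i-V_{ii})$ and $\widetilde A\widetilde A^\top=\operatorname{Diag}(1/(N|u_j|))$. Letting $N\to\infty$ proves the first claim. If $K$ has rank $m$, then $K\cdot\xi\in\mathcal C_m$ by (2.3), and the second claim follows. ■

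## 3. Characterization of the hybrid portfolios.

We first extract $(\theta,\tau)$ from markets with two sectors and determine the rule wherever its weights are positive. We then treat zero weights and negative weights, which require different arguments.

### 3.1. Positive portfolios.

Call $\zeta=(V,H)\in\mathcal C_2$ a *seed* if $\mathbf p:=F(\zeta)$ is positive and rational. With $\mathbf s:=(1,-1)^\top$, attach to it the quantities

$$
v:=\mathbf p^\top V\mathbf p,\quad z:=\mathbf s^\top V\mathbf p,\quad b:=\mathbf s^\top V\mathbf s>0,\quad \mathbf m:=H^\top\mathbf p,\quad \mathbf k:=H^\top\mathbf s.
$$

By symmetry, $(2vI,\mathbf 1\mathbf m^\top)$ is a seed with $\mathbf p=(1/2,1/2)^\top$ whenever $m_1>2v>0$. Thus the pairs $(v,\mathbf m)$ of the seeds span $\Re^{2+d}$.

For $\mathbf y\in\Re^n$ with $\|\mathbf y\|_\infty<\min(p_1,p_2)$, the matrix $K=\mathbf 1\mathbf p^\top+\mathbf y\mathbf s^\top$ has positive entries and unit row sums. Put

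$$
\zeta[\mathbf y]:=K\cdot\zeta=\big(v\mathbf 1\mathbf 1^\top+z(\mathbf y\mathbf 1^\top+\mathbf 1\mathbf y^\top)+b\,\mathbf y\mathbf y^\top,\ \ \mathbf 1\mathbf m^\top+\mathbf y\mathbf k^\top\big). \tag{3.1}
$$

The bound on $\mathbf y$ is understood whenever we use this notation. If $\mathbf u$ is a positive rational portfolio, then

$$
\zeta[\mathbf y]\in\mathcal K(\mathbf u)\qquad\text{for }\mathbf y\perp\mathbf u. \tag{3.2}
$$

For rational $\mathbf y$ this is Lemma 2.3, and it extends to real $\mathbf y$ because $\mathcal K(\mathbf u)$ is closed.

Let $W\subset\Re^{2+d}$ be the span of the row vectors $(z,\mathbf k^\top)$ of all seeds. For a portfolio $\mathbf u\in\Re^n$, define the subspace

$$
\mathcal L(\mathbf u):=\{(V,H)\in\mathcal X_n:\ \text{any two rows of }[V\mathbf u,H]\text{ differ by an element of }W\}.
$$

**Lemma 3.1.** *For each positive portfolio $\mathbf u_0$ there is $\xi_0\in\mathcal C_n\cap\mathcal L(\mathbf u_0)$ with the following property. If $(\xi,\mathbf u)$ is sufficiently close to $(\xi_0,\mathbf u_0)$ and $\xi\in\mathcal L(\mathbf u)$, then $F(\xi)=\mathbf u$.*

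*Proof.* Given a portfolio $\mathbf u$, every element of $\mathcal X_n$ has a unique representation

$$
\big(v\mathbf 1\mathbf 1^\top+\mathbf z\mathbf 1^\top+\mathbf 1\mathbf z^\top+B,\ \ \mathbf 1\mathbf m^\top+Z\big),\qquad B\mathbf u=0,\quad \mathbf u^\top[\mathbf z,Z]=0.
$$

It belongs to $\mathcal L(\mathbf u)$ exactly when the rows of $[\mathbf z,Z]$ lie in $W$, that is, when $[\mathbf z,Z]\in\mathbf u^\perp\otimes W$. In particular, $\dim\mathcal L(\mathbf u)$ does not depend on $\mathbf u$.

The points $\zeta[\mathbf y]$, with $\zeta$ a seed and $\mathbf y\perp\mathbf u$, lie in $\mathcal L(\mathbf u)$. Their span contains the three coefficients of each polynomial $t\mapsto\zeta[t\mathbf y]$. The constant coefficients generate all $(v,\mathbf m)$, the linear ones generate $\mathbf u^\perp\otimes W$, and the quadratic ones generate all $B$. So these points span $\mathcal L(\mathbf u)$.

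Choose among them a basis $\zeta_l[\mathbf y_l]$ of $\mathcal L(\mathbf u_0)$, and let $\xi_0$ be its sum. The matrix parts of the summands are positive semidefinite. A null vector of their sum is annihilated by each of them, hence by $\mathbf 1\mathbf 1^\top$ and by all $\mathbf y\mathbf y^\top$ with $\mathbf y\perp\mathbf u_0$. Such a vector is zero. Together with (2.3), this shows that $\xi_0\in\mathcal C_n$.

For $\mathbf u$ near $\mathbf u_0$, the points

$$
\xi_l(\mathbf u):=\zeta_l\big[\mathbf y_l-(\mathbf u^\top\mathbf y_l)\mathbf 1\big]
$$

form a basis of $\mathcal L(\mathbf u)$ that depends continuously on $\mathbf u$. If $\xi\in\mathcal L(\mathbf u)$ is near $\xi_0$, then $\xi=\sum_lc_l\xi_l(\mathbf u)$ with all $c_l$ close to 1, and hence positive.

Take rational portfolios $\mathbf u_j\to\mathbf u$. By (3.2), the points $\sum_lc_l\xi_l(\mathbf u_j)$ lie in $\mathcal K(\mathbf u_j)$. They tend to $\xi\in\mathcal C_n$, so $F$ maps them to $\mathbf u_j$ for large $j$. Continuity gives $F(\xi)=\mathbf u$. ■

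**Lemma 3.2.** *There is $\beta=(\theta,\tau)\in\Re^{1+d}$ such that $W=\{(z,\mathbf k^\top):2z=\beta^\top\mathbf k\}$.*

*Proof.* Suppose that $W=\Re^{2+d}$. Then $\mathcal L(\mathbf u)=\mathcal X_2$ for every portfolio of two sectors. Lemma 3.1 gives $F(\xi_0)=\mathbf u$ for all $\mathbf u$ near $\mathbf u_0$, which is impossible. Hence $\dim W\le1+d$.

It remains to show that the vectors $\mathbf k$ of the seeds span $\Re^{1+d}$, for then $W$ is the graph of a linear function of $\mathbf k$. Let $\mathbf c\in\Re^{1+d}$. Take a symmetric seed and add $t\mathbf c^\top$ to the first row of its matrix $H$. On a short interval $0\le t\le t_0$, this point stays in $\mathcal C_2$ and has a positive portfolio. The first weight is continuous in $t$ and equals $1/2$ at $t=0$. Whether it is constant or not, it takes a rational value at some $t>0$. This gives a seed with $\mathbf k=t\mathbf c$. ■

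Consequently,

$$
\mathcal L(\mathbf u)=\{(V,H):\ H\beta-2V\mathbf u\in\Re\mathbf 1\}. \tag{3.3}
$$

This is a first-order optimality condition. For $\xi=(V,H)\in\mathcal C_n$, let $G(\xi)$ be the portfolio that maximizes $(H\beta)^\top\mathbf w-\mathbf w^\top V\mathbf w$. Then $G$ is smooth, and $G^{-1}(\mathbf u)=\mathcal L(\mathbf u)\cap\mathcal C_n$. We need two more facts about $G$.

First, suppose that $G(V,H)=\mathbf u$. For a portfolio $\tilde{\mathbf u}$ near $\mathbf u$, (3.3) gives

$$
G(V+\mathbf a\mathbf 1^\top+\mathbf 1\mathbf a^\top,H)=\tilde{\mathbf u},\qquad\mathbf a:=V(\mathbf u-\tilde{\mathbf u}). \tag{3.4}
$$

Thus $G$ has a smooth local right inverse through every point. It is an open map, and $G'$ has rank $n-1$.

Second, for every portfolio $\mathbf u$, every $S\succ0$, and sufficiently large $c$,

$$
\big(J_{\mathbf u}^\top SJ_{\mathbf u}+\mathbf 1\mathbf 1^\top,\ [c\mathbf 1,0]\big)\in G^{-1}(\mathbf u). \tag{3.5}
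$$

Indeed, the matrix part is positive definite and maps $\mathbf u$ to $\mathbf 1$.

**Definition 3.3.** *A portfolio $\mathbf u\in\Re^n$ is* matched *if $F=G$ on a neighborhood of some point of $G^{-1}(\mathbf u)$. The set of matched portfolios is denoted by $\mathcal R$.*

The set $\mathcal R$ is open because $G$ is an open map. It contains all positive portfolios, by Lemma 3.1 with $\mathbf u=G(\xi)$. The next lemma turns this local agreement into a global one.

**Lemma 3.4.**

(i) *If $\mathbf u\in\mathcal R$, then $F^{-1}(\mathbf u)=G^{-1}(\mathbf u)$.*

(ii) *If $G(\xi)\in\overline{\mathcal R}$, then $F(\xi)=G(\xi)$. If $f$ is smooth, then also $F'(\xi)=G'(\xi)$.*

*Proof.* (i) Let $F=G$ near $\xi_0\in G^{-1}(\mathbf u)$, and let $F(\xi)=\mathbf u$. For small $\varepsilon>0$,

$$
G(\xi_0+\varepsilon\xi)=F(\xi_0+\varepsilon\xi)=\mathbf u.
$$

Both $\xi_0$ and $\xi_0+\varepsilon\xi$ lie in the subspace $\mathcal L(\mathbf u)$, so $G(\xi)=\mathbf u$. This proves $F^{-1}(\mathbf u)\subset G^{-1}(\mathbf u)$ for every $\mathbf u\in\mathcal R$. It follows that

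$$
\{\xi\in G^{-1}(\mathbf u):F(\xi)\in\mathcal R\}=\{\xi\in G^{-1}(\mathbf u):F(\xi)=\mathbf u\}.
$$

This set is nonempty, and it is both open and closed in the convex set $G^{-1}(\mathbf u)$. It is therefore all of $G^{-1}(\mathbf u)$.

(ii) By (i), $F=G$ on the open set $G^{-1}(\mathcal R)$. By (3.4), $\xi$ is a limit of points of that set. ■

From now on, $g$ and $g_L$ are formed with the pair $(\theta,\tau)$ of Lemma 3.2.

**Theorem 3.5.** *Let $f$ be a rule satisfying* (A) *and* (D). *There is a unique $(\theta,\tau)\in\Re^{1+d}$ such that $f(V,M)=g(V,M)$ for every market in which at least one of these two portfolios is positive.*

*Proof.* Let $\xi_\varepsilon$ be the argument of $F$ in (2.2). Then $F(\xi_\varepsilon)\to f(V,M)$ and $G(\xi_\varepsilon)\to g(V,M)$. If either limit is positive, Lemma 3.4(i) gives $F(\xi_\varepsilon)=G(\xi_\varepsilon)$ for small $\varepsilon$. So the limits agree.

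For two assets, with $M_1$ and $M_2$ the rows of $M$, the first weight of $g$ is

$$
g_1(V,M)=\frac12+\frac{(\theta-1)(V_{11}-V_{22})+(M_1-M_2)\tau}{2(V_{11}+V_{22}-2V_{12})}. \tag{3.6}
$$

Its values near $(I,0)$ determine $(\theta,\tau)$, which proves uniqueness. ■

### 3.2. Long-only rules.

Theorem 3.5 does not say what a long-only rule does when $g$ has short positions. One might discard these positions and rescale the rest, or shrink toward equal weights. Both remedies are discussed in [15]. The axioms permit only one remedy.

**Theorem 3.6.** *A long-only rule satisfies* (A) *and* (D) *if and only if it equals $g_L$ for some $(\theta,\tau)\in\Re^{1+d}$.*

*Proof.* Sufficiency is Lemma 2.1(i). For necessity, let $\xi=(V,H)\in\mathcal C_n$ and $\mathbf u:=F(\xi)\ge0$. We claim that $\mathbf u$ maximizes $(H\beta)^\top\mathbf w-\mathbf w^\top V\mathbf w$ over the long-only portfolios. The theorem then follows from (2.2) and the continuity of this maximizer.

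Suppose that the claim fails, and put $\gamma:=H\beta-2V\mathbf u$. By concavity, there is a positive portfolio $\mathbf u+\delta$ with $\gamma^\top\delta>0$. The matrix

$$
S:=\frac{\gamma\gamma^\top}{2\gamma^\top\delta}+I-\frac{\delta\delta^\top}{\delta^\top\delta}
$$

is positive definite and satisfies $2S\delta=\gamma$. Let $\xi_1=(V_1,H_1)$ be the point (3.5) formed with this $S$. Since $\mathbf 1^\top\delta=0$, we have

$$
2V_1\delta=J_{\mathbf u}^\top\gamma\in\gamma+\Re\mathbf 1. \tag{3.7}
$$

The portfolio $\mathbf u$ is a limit of positive portfolios, so Lemma 3.4(ii) gives $F(\xi_1)=\mathbf u$. Hence

$$
F(\xi_1+\varepsilon\xi)=\mathbf u\qquad\text{for all }\varepsilon>0. \tag{3.8}
$$

On the other hand, (3.3) gives $G(\xi_1+\varepsilon\xi)=\mathbf u+\varepsilon\mathbf y_\varepsilon$, where $\mathbf y_\varepsilon$ is the unique solution of

$$
\mathbf 1^\top\mathbf y=0,\qquad2(V_1+\varepsilon V)\mathbf y\in\gamma+\Re\mathbf 1.
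$$

By (3.7), $\mathbf y_\varepsilon\to\delta$. Moreover, $\delta_i>0$ whenever $u_i=0$. For small $\varepsilon$, the portfolio $\mathbf u+\varepsilon\mathbf y_\varepsilon$ is therefore positive and different from $\mathbf u$. By Lemma 3.4(i) it equals $F(\xi_1+\varepsilon\xi)$, contradicting (3.8). ■

### 3.3. Smooth rules.

In this subsection $f$ is smooth, and $n\ge3$ is fixed. The difficulty is that Lemma 2.3 cannot mix a long position with a short one. We get around this with a sector of weight zero. Such a sector is a limit of long sectors and also of short sectors, and smoothness forces the two resulting descriptions to agree to first order.

Let $\mathcal O$ be the set of portfolios $\mathbf u$ such that $F'$ has rank $n-1$ at some point of $F^{-1}(\mathbf u)$. It is open by the implicit function theorem. For $\mathbf u\in\mathcal O$, let $\mathcal E(\mathbf u)$ be the linear span of $F^{-1}(\mathbf u)$. To differentiate a family of subspaces, we identify each subspace with its orthogonal projector.

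**Lemma 3.7.**

(i) *On $\mathcal O$, the subspace $\mathcal E(\mathbf u)$ has codimension $n-1$ and is a continuously differentiable function of $\mathbf u$.*

(ii) *We have $\overline{\mathcal R}\subset\mathcal O$, and $\mathcal E=\mathcal L$ on $\overline{\mathcal R}$.*

(iii) *If $\mathcal E=\mathcal L$ on an open set $\mathcal U\subset\mathcal O$, then $\mathcal U\subset\mathcal R$.*

*Proof.* (i) Let $F'(\xi_0)$ have rank $n-1$, where $F(\xi_0)=\mathbf u$. For each $\xi\in F^{-1}(\mathbf u)$, the map $F$ is constant on the ray $\xi_0+t\xi$, $t\ge0$. Thus $F^{-1}(\mathbf u)\subset\ker F'(\xi_0)$. Near $\xi_0$, the level set is a submanifold of the same dimension as this kernel, so it is an open subset of the kernel. Hence $\mathcal E(\mathbf u)=\ker F'(\xi_0)$.

Choose a basis of $\mathcal E(\mathbf u)$ consisting of points of $F^{-1}(\mathbf u)$ near $\xi_0$. Through each of these points, $F$ has a continuously differentiable local right inverse. For $\tilde{\mathbf u}$ near $\mathbf u$, the values of these right inverses at $\tilde{\mathbf u}$ form a basis of $\mathcal E(\tilde{\mathbf u})$. This proves (i).

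(ii) For $\mathbf u\in\overline{\mathcal R}$, take $\xi_0\in G^{-1}(\mathbf u)$ from (3.5). Lemma 3.4(ii) shows that $\mathbf u\in\mathcal O$ and that $\mathcal E(\mathbf u)=\ker G'(\xi_0)=\mathcal L(\mathbf u)$.

(iii) If $F(\xi)\in\mathcal U$, then $\xi\in\mathcal E(F(\xi))=\mathcal L(F(\xi))$. So $F=G$ on the open set $F^{-1}(\mathcal U)$, whose image is $\mathcal U$. ■

**Lemma 3.8.** *Let $\lambda>1$, and let $\mathcal U$ be the set of portfolios with $\|\mathbf u\|_1<\lambda$. If $\mathcal U\subset\mathcal O$, then $\mathcal E=\mathcal L$ on $\mathcal U$.*

*Proof.* By (3.3), every invertible $K$ with $K\mathbf 1=\mathbf 1$ satisfies

$$
\mathcal L(\mathbf u)=K\cdot\mathcal L(K^\top\mathbf u). \tag{3.9}
$$

We establish enough of the same identity for $\mathcal E$. For $i\ne j$, put $T_{ij}:=\mathbf e_i(\mathbf e_j-\mathbf e_i)^\top$.

*Step 1: positions of the same sign.* Let $P=I+tT_{ij}$ with $0\le t<1$. The portfolio $P^\top\mathbf u$ is obtained from $\mathbf u$ by moving the amount $tu_i$ from sector $i$ to sector $j$. Suppose that $u_i\ne0$ and $u_iu_j\ge0$. Then $\|P^\top\mathbf u\|_1=\|\mathbf u\|_1$, and we claim that

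$$
\mathcal E(\mathbf u)=P\cdot\mathcal E(P^\top\mathbf u)\qquad\text{for such }\mathbf u\in\mathcal U. \tag{3.10}
$$

If $t$ and $\mathbf u$ are rational and $\mathbf u$ has no zero entry, Lemma 2.3 shows that the right-hand side is contained in the left-hand side. The dimensions agree, so equality holds. The general case follows by continuity.

If $w_iw_j>0$, then $\mathbf w=P^\top\mathbf u$, where $u_i=w_i+w_j$, $u_j=0$, $t=w_j/(w_i+w_j)$, and the other entries are unchanged. By (3.9) and (3.10), the equality $\mathcal E=\mathcal L$ holds at $\mathbf w$ if and only if it holds at $\mathbf u$. We may thus merge all long positions into one sector and all short positions into another. After relabeling, it remains to treat

$$
\mathbf w_t:=\frac{\mathbf e_1-t\mathbf e_2}{1-t},\qquad0\le t<\frac{\lambda-1}{\lambda+1}.
$$

*Step 2: positions of opposite signs.* For invertible $K$ with $K\mathbf 1=\mathbf 1$, let $\mathbf w(K):=K^{-\top}\mathbf e_1$, which is a portfolio. The matrices with $\mathbf w(K)\in\mathcal U$ form an open subset of the affine space $\{K:K\mathbf 1=\mathbf 1\}$. On this subset define the continuously differentiable map

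$$
\Psi(K):=K^{-1}\cdot\mathcal E(\mathbf w(K)).
$$

For $P=I+tT_{ij}$, identity (3.10) says that

$$
\Psi(PK)=\Psi(K)\quad\text{if }\mathbf u=P^{-\top}\mathbf w(K)\text{ satisfies }u_iu_j>0. \tag{3.11}
$$

Call $K$ *neutral* if $w_1(K)>0>w_2(K)$ and $w_3(K)=0$. A neutral $K$ is a limit of matrices with $w_3>0$ and also of matrices with $w_3<0$. To see this, consider $(I+sT_{13})K$ for small $s$ of either sign.

Let $\widetilde K$ be near a neutral $K$, with $w_3(\widetilde K)>0$. Then (3.11) applies to $I+tT_{13}$ for small $t\ge0$. Differentiating in $t$ and letting $\widetilde K\to K$, we obtain

$$
\Psi'(K)[T_{13}K]=0\qquad\text{for every neutral }K. \tag{3.12}
$$

Next fix $P:=I+\frac12T_{32}$. On the open set of matrices $\widetilde K$ near $K$ with $w_3(\widetilde K)<0$, identity (3.11) gives $\Psi(P\widetilde K)=\Psi(\widetilde K)$. Differentiating in $\widetilde K$ and letting $\widetilde K\to K$ yields

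$$
\Psi'(PK)[PY]=\Psi'(K)[Y]\qquad\text{whenever }Y\mathbf 1=0. \tag{3.13}
$$

Since $\mathbf w(PK)=\mathbf w(K)$, the matrix $PK$ is also neutral. Take $Y=P^{-1}T_{13}PK$. The left-hand side of (3.13) vanishes by (3.12) at $PK$. Direct multiplication gives

$$
P^{-1}T_{13}P=\tfrac12(T_{12}+T_{13}).
$$

Using (3.12) at $K$, we conclude that

$$
\Psi'(K)[T_{12}K]=0\qquad\text{for every neutral }K. \tag{3.14}
$$

*Step 3: integration.* Let $K_t:=I+tT_{12}$. Then $\mathbf w(K_t)=\mathbf w_t$, so $K_t$ is neutral for $t>0$. Since $T_{12}^2=-T_{12}$, the derivative of $K_t$ in $t$ is $T_{12}K_t/(1-t)$. By (3.14) and continuity at $t=0$,

$$
\Psi(K_t)=\Psi(I)=\mathcal E(\mathbf e_1)=\mathcal L(\mathbf e_1).
$$

The last equality holds because $\mathbf e_1\in\overline{\mathcal R}$. Hence $\mathcal E(\mathbf w_t)=K_t\cdot\mathcal L(\mathbf e_1)=\mathcal L(\mathbf w_t)$ by (3.9). ■

**Theorem 3.9.** *A smooth rule satisfies* (A) *and* (D) *if and only if it equals $g$ for some $(\theta,\tau)\in\Re^{1+d}$. For $d=0$, these rules are exactly the MVP-MDRP hybrids* (1.3).

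*Proof.* The rule $g$ is smooth and satisfies the axioms by Lemma 2.1(i).

For the converse, fix $n\ge3$. Let $\mathcal B_\lambda$ be the compact set of portfolios with $\|\mathbf u\|_1\le\lambda$. We know that $\mathcal B_1\subset\overline{\mathcal R}$. Suppose that

$$
\lambda^*:=\sup\{\lambda\ge1:\ \mathcal B_\lambda\subset\overline{\mathcal R}\}
$$

is finite. Then $\mathcal B_{\lambda^*}\subset\overline{\mathcal R}\subset\mathcal O$. Since $\mathcal O$ is open, compactness gives $\mathcal B_\lambda\subset\mathcal O$ for some $\lambda>\lambda^*$. By Lemmas 3.8 and 3.7(iii), every portfolio with $\|\mathbf u\|_1<\lambda$ is matched. This contradicts the definition of $\lambda^*$.

Hence $\overline{\mathcal R}$ contains all portfolios, and $F=G$ on $\mathcal C_n$ by Lemma 3.4(ii). By (2.2), $f=g$ on all markets with at least three assets. Both rules satisfy (D), so they also agree on smaller markets. ■

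## 4. Application: Currency invariance and portfolio concentration.

A change of currency adds the same random variable to all logarithmic returns. It leaves $D_V$ unchanged, because $2(D_V)_{ij}$ is the variance of the difference of two returns. This is the well-known numéraire invariance of the excess growth rate [11]. We state it as a requirement on a rule.

**(C) Currency invariance.** The portfolio $f(V,M)$ depends only on $D_V$ and on the differences between the rows of $M$.

**Corollary 4.1.** *A smooth rule satisfies* (A), (D), *and* (C) *if and only if, for some fixed $\tau\in\Re^d$, it maximizes*

$$
\mathrm{DR}(\mathbf w)+\tfrac12(M\tau)^\top\mathbf w \tag{4.1}
$$

*over all portfolios. A long-only rule satisfies them if and only if it maximizes such a function over the long-only portfolios. In particular, for $d=0$, MDRP is the only smooth rule and ℓMDRP is the only long-only rule satisfying the three axioms.*

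*Proof.* For $\theta=1$, the function $\varphi/2$ is (4.1), and its maximizers satisfy (C) by (1.1).

Conversely, the matrices $2I$ and $\operatorname{Diag}(1,3)$ of order two have the same $D_V$. With $M=0$, symmetry and (C) force equal weights for both. Theorem 3.5 and (3.6) then give $\theta=1$. Now apply Theorems 3.9 and 3.6. ■

The proof uses (C) only once. For $d=0$, it is enough to know that the rule divides its capital equally in one market of two assets with different variances.

The corollary also has a geometric reading. For $d=0$, a rule satisfying (C) assigns barycentric coordinates to the simplex with squared edge lengths $D_V$. Axiom (A) says that if the simplices $\{\mathbf x_i\}$ and $\{\mathbf y_i\}$ receive the same coordinates, then so does the simplex $\{(\mathbf x_i,\mathbf y_i)\}$ in the product space. Under (A) and (D), the only smooth choice is the circumcenter, that is, the center of the Gower sphere of [15]. The only continuous choice that always lies in the simplex is the center of the smallest enclosing ball, whose dual program [9] is the ℓMDRP problem.

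Now let $d=1$, and let $M=\mu$ be the vector of expected logarithmic returns. For $\theta=0$ and $\tau>0$, (1.2) is the mean-variance objective. For $\tau=2$, (4.1) is the growth rate of a continuously rebalanced portfolio in a lognormal market [11]. Denote its maximizer by $\mathbf w_{\rm gop}$. The smooth rules satisfying (A), (D), and (C) are then exactly

$$
(1-\alpha)\,\mathbf w^*+\alpha\,\mathbf w_{\rm gop},\qquad\alpha=\tau/2\in\Re.
$$

Within this class, an investor who wishes to rely less on estimated returns must move from the growth optimal portfolio toward MDRP.

Finally, the ridge regularization in [15] was motivated by the small number of assets that long-only versions of MDRP tend to hold. Under our axioms, the exclusion of assets cannot be avoided altogether.

**Corollary 4.2.** *No rule satisfying* (A) *and* (D) *is positive in every market. No such rule is both long-only and smooth.*

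*Proof.* In either case the rule would equal $g$, by Theorem 3.5 or Theorem 3.9. It suffices to find a market with $M=0$ in which $g$ has a negative weight.

Suppose that $\theta\ne1$, and take two assets with volatilities $\sigma_1\ne\sigma_2$. As their correlation tends to 1, the second term in (3.6) tends to

$$
\frac{(\theta-1)(\sigma_1+\sigma_2)}{2(\sigma_1-\sigma_2)}.
$$

This exceeds $1/2$ in absolute value when $\sigma_1/\sigma_2$ is close to 1. For $\theta=1$, use Example 5.1 below. ■

## 5. Illustration.

Throughout this section $d=0$. The first example shows how a single decision about two assets determines decisions in larger markets.

**Example 5.1.** The covariance matrix of [15, Ex. 3.1] is

$$
V=\frac19\begin{bmatrix}11&8&8\\8&23&-4\\8&-4&23\end{bmatrix}.
$$

Here $\mathbf w_{\rm mvp}=\frac13\mathbf 1$ and $\mathbf w^*=(-1,1,1)^\top$, so that

$$
g(V)=\tfrac13(1-4\theta,\ 1+2\theta,\ 1+2\theta)^\top.
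$$

For two uncorrelated assets with variances 1 and 2, formula (3.6) gives $g_1=(4-\theta)/6$. Suppose that a rule satisfying (A) and (D) puts 65% into the first of these two assets. Then $\theta=1/10$, and by Theorem 3.5 the rule must choose $(0.2,0.4,0.4)^\top$ for $V$. If it puts 50% there and is long-only, then $\theta=1$ and it must choose $(0,0.5,0.5)^\top$.

The remaining examples show that the hypotheses cannot be dropped.

**Example 5.2 (the axioms).** The PF portfolio of [15] is the normalized positive eigenvector of $D_V$. It is smooth and long-only, and it satisfies (C). It also satisfies (A), since a common positive eigenvector of two matrices is a positive eigenvector of their sum. It violates (D). If one of two assets is replaced by two copies, the weight of the other falls from $1/2$ to $\sqrt2-1$ in the limit.

Next, give asset $i$ the probability that $X_i$ is the largest coordinate of $X\sim N(0,V)$. This rule is smooth and positive, and it satisfies (C). It satisfies (D), since ties have probability zero and a vanishing error does not change the winning group. By Corollary 4.2, it violates (A).

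Finally, MVP and the long-only MVP satisfy (A) and (D) but violate (C).

**Example 5.3 (the class of rules).** For $1<\lambda<\infty$, maximize DR subject to $\|\mathbf w\|_1\le\lambda$. This rule satisfies (A), (D), and (C). As an equilateral triangle is flattened toward three distinct collinear points, $\|\mathbf w^*\|_1$ passes through all values in $[1,\infty)$. Hence the rule is neither MDRP nor ℓMDRP.

**Example 5.4 (the number of assets).** Suppose that only markets with at most $N$ assets are admitted, where $N\ge2$. Take a diffeomorphism $\Phi$ of the portfolios of size $N$ that differs from the identity only on a nonempty set with compact closure in $\{0<w_1<\dots<w_N\}$. Copy it to the other orderings, so that it commutes with permutations.

Use $\Phi(\mathbf w^*)$ for $N$ assets and $\mathbf w^*$ for fewer. This smooth rule satisfies (C). It satisfies (A) because $\Phi$ is injective. It satisfies (D) because $\Phi$ commutes with permutations and fixes every portfolio with two equal weights. The same construction works for $\mathbf w_L^*$. Markets of unbounded size are therefore essential.

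## 6. Conclusion.

We have characterized MDRP and ℓMDRP without assuming that the investor optimizes anything. For continuous rules defined on markets of all sizes, aggregation and duplication force the quadratic objective (1.2) wherever the weights are positive. They force it everywhere if the rule is smooth or long-only. Currency invariance then turns the covariance part of this objective into the diversification return.

We have not classified the rules that take short positions and are not smooth. Theorem 3.5 applies to them, and Example 5.3 shows that they include limits on leverage. It would be interesting to know which other leverage controls are compatible with the two axioms.
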